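# A short proof that adversarial training yields minimum-norm interpolators

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training fits a model to the worst perturbations of its inputs within a given radius. For linear regression with linearly independent inputs, a theorem of Ribeiro, Zachariah and Schön says that the minimum-norm interpolator solves this problem for every radius below a positive threshold. The existing proofs rely on subdifferential calculus, and the later ones also on convex duality. We give a direct proof in a few lines: correct the residuals one sample at a time, apply the triangle inequality, and square. It works for every norm and gives the largest threshold that is valid for all outputs. We also show that the argument loses nothing, and use this to recover the known exact threshold for each output vector.

## 1 Introduction

Small, deliberately chosen changes to an input can ruin a prediction. Adversarial training [4] counters this by building such changes into the training objective. Linear regression is a setting in which its effect can be worked out exactly.

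One effect appears when the model can fit the data perfectly. Ridge regression and lasso approach an interpolator as their penalty tends to zero. Ribeiro, Zachariah and Schön [1] found that adversarial training reaches the minimum-norm interpolator at a positive radius and then stays there.

This paper gives an elementary explanation. A residual can be removed at a cost in parameter norm that is at most proportional to its size. When the radius is small, the norm is cheap enough that removing all residuals always pays.

### 1.1 Setup

Let $X\in\mathbb R^{n\times m}$ have rows $x_1^\top,\dots,x_n^\top$, and let $y\in\mathbb R^n$. Fix $p,q\in[1,\infty]$ with $1/p+1/q=1$. For a radius $\delta>0$, *$\ell_p$-adversarial training* minimizes

$$
R_p^{\rm adv}(\beta;\delta)=\frac1n\sum_{i=1}^n\ \max_{\|\Delta x_i\|_p\le\delta}\big(y_i-(x_i+\Delta x_i)^\top\beta\big)^2
$$

over $\beta\in\mathbb R^m$. An *interpolator* is a solution of $X\beta=y$. When $\operatorname{rank}X=n$, the interpolators form a nonempty closed set, so at least one has minimum $\ell_q$-norm. We write $\hat\beta$ for any such vector, and $e_1,\dots,e_n$ for the standard basis of $\mathbb R^n$.

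Like the earlier proofs, ours starts by evaluating the inner maximum. The formula is known [5, 6, 7], and we include its proof.

**Lemma 1.** *For every $\beta$,*

$$
R_p^{\rm adv}(\beta;\delta)=\frac1n\sum_{i=1}^n\big(|y_i-x_i^\top\beta|+\delta\|\beta\|_q\big)^2. \tag{1}
$$

*Proof.* By Hölder's inequality and its equality case, $\Delta x_i^\top\beta$ ranges over the interval $[-\delta\|\beta\|_q,\ \delta\|\beta\|_q]$. The point of this interval farthest from $y_i-x_i^\top\beta$ is at distance $|y_i-x_i^\top\beta|+\delta\|\beta\|_q$. ∎

### 1.2 Summary of the contributions

**C-1.** We *prove the main theorem of [1] without subgradients or a dual problem*, in the following explicit form.

**Theorem 2.** *Suppose $\operatorname{rank}X=n$. Choose any $z_1,\dots,z_n\in\mathbb R^m$ with $Xz_i=e_i$, and set*

$$
\bar\delta=\frac{1}{n\max_i\|z_i\|_q}>0 .
$$

*For every $y$ and every $0<\delta\le\bar\delta$, each minimum $\ell_q$-norm interpolator minimizes $R_p^{\rm adv}(\,\cdot\,;\delta)$. If $\delta<\bar\delta$, there are no other minimizers.*

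The two assertions of [1, Theorem 2] follow by taking $(p,q)=(\infty,1)$ and $(p,q)=(2,2)$. Since $\|z_i\|_2\le\|z_i\|_1$, the threshold for the first case serves for both.

**C-2.** We *show that the short proof is sharp*. If the $z_i$ have minimum norm, no larger threshold works for all $y$ (Proposition 3). The same reduction gives the exact threshold of [2, 3] for a given $y$ (Proposition 4). Neither proposition is needed for Theorem 2.

### 1.3 Related work

**Adversarial training and interpolation.** The argument in [1] examines the subdifferential of each summand of (1). It passes through a threshold that can be too large, as we show in Section 2.1.

The simplest earlier proof that we know is due to Ribeiro, Zachariah, Bach and Schön [2, Theorem 1]. It computes the subdifferential of the risk at $\hat\beta$ by the sum and chain rules. It then introduces the dual of the minimum-norm problem, and uses a separately proved lemma to relate dual solutions to subgradients of the norm. This route also gives the exact threshold for each $y$. Stefansson, Vävinggren and Ribeiro [3, Theorem 5] extend it to Wasserstein robust regression, and their statement allows for several dual solutions. Our proof of Theorem 2 replaces all three steps with the triangle inequality and the inequality between the mean and the root mean square.

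**Exact penalties.** Moving a point into the feasible set and bounding the cost of the move is the classical argument for exact penalties, a subject begun by Eremin and Zangwill; see [8] and [9, Proposition 2.4.3]. Absorbing a residual into a preimage of small norm is also how the quotient property is used in compressed sensing [10], and a similar device appears in the analysis of interpolators [11].

Closest to our argument, Petersen and Jung [12, Proposition 3.4] show that, for surjective $X$, minimizers of $\|\beta\|_1+\lambda\|y-X\beta\|$ are minimum $\ell_1$-norm interpolators once $\lambda$ exceeds a finite constant. Inequality (2) below is an exact-penalty bound of this kind, and we claim no novelty for it. Our observation is that averaging over the samples reduces the adversarial problem to such a bound, with no loss.

## 2 Overparameterized models

The vectors $z_i$ exist because $X$ has rank $n$. Adding a multiple of $z_i$ to the parameter changes the prediction for sample $i$ and for no other sample.

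*Proof of Theorem 2.* Take any $\beta$ and let $r=y-X\beta$. The vector $\beta+\sum_i r_iz_i$ is an interpolator, so its norm is at least $\|\hat\beta\|_q$. The triangle inequality and $\delta\|z_i\|_q\le 1/n$ give

$$
\delta\|\hat\beta\|_q\ \le\ \delta\|\beta\|_q+\delta\sum_{i=1}^n|r_i|\,\|z_i\|_q\ \le\ \frac1n\sum_{i=1}^n\big(|r_i|+\delta\|\beta\|_q\big). \tag{2}
$$

By (1), the square of the left side is $R_p^{\rm adv}(\hat\beta;\delta)$. The square of the right side is at most $R_p^{\rm adv}(\beta;\delta)$, since the square of a mean is at most the mean of the squares. Hence $\hat\beta$ is a minimizer.

If $\delta<\bar\delta$, the second inequality in (2) is strict unless $r=0$. When $r=0$, the first is strict unless $\beta$ has minimum norm. So there are no other minimizers. ∎

Nothing here is specific to $\ell_p$. Lemma 1 and Theorem 2 hold for attacks in any norm, with its dual norm in place of $\|\cdot\|_q$.

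The rest of the paper concerns the size of the threshold. Let $\delta^*(X)$ denote the value of $\bar\delta$ when each $z_i$ is a minimum $\ell_q$-norm solution of $Xz=e_i$.

### 2.1 Examples

**Orthonormal inputs.** For $X=[\,I_n\ \ 0\,]$, we have $\delta^*(X)=1/n$ for every $p$.

This example shows why we do not reproduce the intermediate thresholds in [1, Propositions 4 and 5]. The first asserts that some minimizer interpolates whenever $\delta$ is below the smallest magnitude of a nonzero entry of $X$. The second asserts the same for $p=2$ with $XQ^\top$ in place of $X$, where the rows of $Q$ are an orthonormal basis of the row space. Taking $Q=X$, both bounds equal $1$ here.

Now let $n=2$, $y=e_1$ and $\delta=3/4$. Every interpolator has first coordinate $1$, and hence risk at least $9/16$. The zero vector has risk $1/2$. Thus both propositions fail as stated, although the theorem deduced from them is true.

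**Euclidean attacks.** Let $p=2$, let $u_i$ be the component of $x_i$ orthogonal to the other inputs, and put $d_i=\|u_i\|_2$. Any solution of $Xz=e_i$ satisfies $u_i^\top z=1$. Hence $\|z\|_2\ge1/d_i$, with equality for the solution $z=u_i/d_i^2$. Therefore

$$
\delta^*(X)=\frac1n\min_i\ \operatorname{dist}\big(x_i,\ \operatorname{span}\{x_j:j\ne i\}\big).
$$

### 2.2 How the threshold depends on the data

Passing from a mean to a mean of squares might seem wasteful. The next proposition shows that it has no effect on the threshold.

**Proposition 3.** *Suppose $\operatorname{rank}X=n$ and $\delta>0$. Then $\hat\beta$ minimizes $R_p^{\rm adv}(\,\cdot\,;\delta)$ if and only if*

$$
\delta\|\hat\beta\|_q\le\frac1n\|y-X\beta\|_1+\delta\|\beta\|_q\qquad\text{for all }\beta. \tag{3}
$$

*This holds for every $y$ if and only if $\delta\le\delta^*(X)$.*

The experiments in [1] suggested that the threshold grows with the number of features. For the threshold valid for all outputs, monotonicity is now immediate. If a column is appended to $X$, each $z_i$ can be padded with a zero, so $\delta^*(X)$ cannot decrease.

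A particular $y$ may allow a larger radius. Its exact value is known, and it too follows from (3).

**Proposition 4** ([2], in the form given in [3]). *Suppose $\operatorname{rank}X=n$, $y\ne0$ and $\delta>0$. Let $A$ be the set of maximizers of $\alpha^\top y$ subject to $\|X^\top\alpha\|_p\le1$. Then $\hat\beta$ minimizes $R_p^{\rm adv}(\,\cdot\,;\delta)$ if and only if*

$$
\delta\le\frac{1}{n\min_{\alpha\in A}\|\alpha\|_\infty}.
$$

### 2.3 Proof of Proposition 3

If (3) holds, squaring it as in the proof of Theorem 2 shows that $\hat\beta$ is a minimizer.

Conversely, suppose that $\hat\beta$ is a minimizer, and fix $\beta$. Put $a=\delta\|\hat\beta\|_q$ and $f_i=|y_i-x_i^\top\beta|+\delta\|\beta\|_q$. We may assume $a>0$, since otherwise (3) is trivial. For $0<t\le1$, the triangle inequality bounds the $i$th bracket of (1) at the point $(1-t)\hat\beta+t\beta$ by $a+t(f_i-a)$. The minimum risk is $a^2$, so

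$$
a^2\le\frac1n\sum_i\big(a+t(f_i-a)\big)^2=a^2+2at\Big(\frac1n\sum_i f_i-a\Big)+O(t^2).
$$

Subtract $a^2$, divide by $t$ and let $t\to0$. This gives $a\le\frac1n\sum_if_i$, which is (3).

For the last assertion, Theorem 2 covers $\delta\le\delta^*(X)$. In the other direction, choose the $z_i$ of minimum norm and let $z_k$ be the longest. With $y=e_k$, $\hat\beta=z_k$ and $\beta=0$, inequality (3) reads $\delta\|z_k\|_q\le1/n$. That is, $\delta\le\delta^*(X)$. ∎

### 2.4 Proof of Proposition 4

Since $X^\top$ is injective, the feasible set is compact, so $A$ is nonempty and compact. Every feasible $\alpha$ satisfies

$$
\alpha^\top y=(X^\top\alpha)^\top\hat\beta\le\|\hat\beta\|_q. \tag{4}
$$

Suppose that $\hat\beta$ is a minimizer. The function

$$
N(v)=\inf_\beta\Big\{\|\beta\|_q+\frac{\|v-X\beta\|_1}{n\delta}\Big\}
$$

is a seminorm on $\mathbb R^n$, and $N(y)=\|\hat\beta\|_q$ by (3). The Hahn–Banach theorem gives a vector $\alpha$ with $\alpha^\top y=N(y)$ and $|\alpha^\top v|\le N(v)$ for all $v$.

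Since $N(X\beta)\le\|\beta\|_q$ for all $\beta$, this $\alpha$ is feasible. It attains equality in (4), so it lies in $A$. Since $N(e_i)\le1/(n\delta)$, it also satisfies $\|\alpha\|_\infty\le1/(n\delta)$. This proves necessity.

By Theorem 2, the preceding argument applies at the radius $\bar\delta$. Hence every $\alpha\in A$ has $\alpha^\top y=\|\hat\beta\|_q>0$. If some $\alpha\in A$ satisfies $\|\alpha\|_\infty\le1/(n\delta)$, then for all $\beta$,

$$
\|\hat\beta\|_q=\alpha^\top X\beta+\alpha^\top(y-X\beta)\le\|\beta\|_q+\frac{\|y-X\beta\|_1}{n\delta}.
$$

This is (3), so $\hat\beta$ is a minimizer. ∎

## 3 Conclusion

The square root of the adversarial risk is at least the mean absolute residual plus $\delta\|\beta\|_q$, with equality at every interpolator. For small $\delta$, correcting the residuals can only lower this bound. These two facts prove the theorem of [1], with the best threshold that depends on the inputs alone. Convex duality enters only to express the threshold for an individual output vector through the dual problem.
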